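\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{Optimal Multi-Stage Cascaded Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cascaded group test is an ordered list of items, and its outcome is the first defective on the list. We determine, up to a factor $1+o(1)$, the number of such tests needed to find all but a fraction $\alpha$ of $k$ defectives in a large population using $m$ stages. The answer is an explicit function built from the dilogarithm. It comes with a strong converse, and covers the whole range from constant $\alpha$ to exact recovery. In particular, exact recovery takes $(6/\pi^2+o(1))k\log^{(m)}k$ tests whenever the iterated logarithm $\log^{(m)}k$ is large, and reducing this to $(1+\epsilon)k$ tests takes $\log^*k+(\frac14+o(1))\log^2(1/\epsilon)$ stages. We also obtain the optimal constants when test sizes are bounded. Finally, for $k\ge\log^2 n$ and $m\ge2$, we show that zero-error recovery among $n\ge2k$ items takes $\Theta(k+\frac km\log\frac nk)$ tests.
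\end{abstract}

\section{Introduction}
Group testing asks how many pooled tests are needed to identify a set $\cK$ of $k$ defective items in a population of size $n$. It goes back to Dorfman \cite{dorfman}, and \cite{survey} surveys its theory and applications. In the \emph{classical} model, a test reports whether its pool contains a defective. The number of tests required depends on three choices:
\begin{itemize}
\item The \emph{recovery criterion}: one may forbid errors, allow a small error probability, or also allow a fraction $\alpha$ of the defectives to be missed.
\item The number $m$ of \emph{stages}, where the tests of each stage may depend on the outcomes of earlier stages. The case $m=1$ is called non-adaptive.
\item The maximum \emph{test size} $G$.
\end{itemize}
Classical testing needs very little adaptivity. For $k=\Theta(n^\theta)$ with $\theta\in(0,1)$, two stages asymptotically attain the counting bound $\log_2\binom nk$ with small error \cite{coja}. Two stages also attain its order with zero error \cite{debonis}. Bounded test sizes are studied in \cite{gandikota,gebhard}.

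We consider the \emph{cascaded} model of Mirza, Karamchandani and Balachandran \cite{mirza}, in which a test is an ordered list and returns its first defective. Such feedback arises when a probe reports the first congested link on a route, or when a user clicks the first relevant entry of a ranking \cite{kveton}. It was shown in \cite{mirza} that $k$ fully adaptive tests suffice, whereas non-adaptive zero-error recovery in a large population needs $\Omega(k^2)$ tests.

McMorrow, Karamchandani and Jaggi \cite{mcmorrow} initiated the small-error theory. Using uniformly random orderings, they showed that error probability $\delta$ can be achieved with
\begin{itemize}
\item $k\log(k/\delta)$ non-adaptive tests for exact recovery;
\item $2k\log(1/\alpha)+\log(1/\delta)/\alpha$ non-adaptive tests if a fraction $\alpha\le1/2$ may be missed;
\item $O(k\log^{(m)}k+k\log(m/\delta))$ tests for exact recovery in $m$ stages.
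\end{itemize}
Bounding the test size multiplies these bounds by $1/(1-e^{-kG/n})$. The converse bounds in \cite{mcmorrow} are $(1-\alpha)k$ and, for small non-adaptive tests, a bound of order $n/G$. Its authors conjectured that one stage needs the factor $\log k$, asked whether the constant for approximate recovery can be improved, and asked for order-wise matching bounds with and without size constraints. These questions all concern one function of $\alpha$, $m$ and $G$, which we determine here.

\section{Contributions}
\begin{itemize}
\item We find the optimal number of tests, including the leading constant, as a joint function of the missed fraction and the number of stages (Theorem~\ref{thm:main}).
\item We deduce that $O(k)$ tests suffice for exact recovery if and only if $m\ge\log^*k-O(1)$, and we find how many further stages bring the number of tests close to $k$ (Theorem~\ref{thm:stages}).
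\item We find the order of the zero-error trade-off, where $O(k)$ tests need $\Omega(\log(n/k))$ stages (Theorem~\ref{thm:zero}).
\item We extend the small-error results to bounded test sizes (Theorems~\ref{thm:general} and~\ref{thm:bounded}).
\end{itemize}

Several ingredients come from earlier work. Bounding masking probabilities by a correlation inequality, after removing items that lie in many tests, is a standard route to classical converses \cite{mezard,aldridge,coja,bay}. Here it leads to the problem of minimizing a convex function of a sum with prescribed marginals. The minimizer has the form found by Wang and Wang \cite{wang} for monotone densities, and we construct it by a folding argument from average-case bin packing \cite{coffman}. The stratified design in Section~\ref{sec:bounded} is close to the variants of MinHash in \cite{dahlgaard,ertl}. Our zero-error scheme iterates a list-reduction step of the kind used in \cite{debonis}.

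\section{Problem Setup}
The defective set $\cK$ is a uniformly random subset of $\{1,\dots,n\}$ of known size $k$. A \emph{test} is a list of at most $G$ distinct items, where $G=\infty$ means that sizes are unrestricted. Its outcome is the first defective on the list, or $0$ if there is none. A \emph{design} is a collection of tests.

An \emph{$m$-stage scheme} runs $m$ designs in turn and then outputs an estimate $\hat\cK$. Each design, including its number of tests, may depend on earlier outcomes and on private randomness. The scheme \emph{uses $T$ tests} if its total never exceeds $T$.

As in \cite{mcmorrow}, an item is \emph{masked} if a defective precedes it in every test so far that contains it. The outcomes reveal the status of every item that is not masked.

\begin{example}
Let $n=5$ and $\cK=\{2,4\}$. The tests $(1,2,3,4)$ and $(3,2,5)$ both return $2$. Items $1$ and $3$ are seen to be non-defective, while $4$ and $5$ are masked.
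\end{example}

\noindent{\bf Small-Error Recovery.} Fix $\delta\in(0,1)$. For $\alpha\in[0,1)$, let $T_m(\alpha)$ be the least number of tests in an $m$-stage scheme such that, with probability at least $1-\delta$,
\[
\hat\cK\subseteq\cK\quad\text{and}\quad|\hat\cK|\ge(1-\alpha)k .
\]
This is \emph{subset recovery}, and $\alpha=0$ is \emph{exact recovery}.

\noindent{\bf Zero-Error Recovery.} Let $T_m^{\rm zero}$ be the least number of tests in a deterministic $m$-stage scheme that outputs $\hat\cK=\cK$ for every $\cK$ of size $k$.

Logarithms are natural, $\log^{(m)}$ is the $m$-fold iterated logarithm, and $\log^*x$ is the least $i$ with $\log^{(i)}x\le1$. In all small-error results, $k\to\infty$ and the parameters $n,G,m,\alpha$ may vary with $k$ in any way subject to
\begin{equation}\label{eq:regime}
\min\Big\{\frac nk,G\Big\}\ge\log^5k,\quad m\le\sqrt{\log k},\quad \alpha\le\alpha_0,
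\end{equation}
where $\alpha_0<1$ is a constant. This includes the usual regime $k=\Theta(n^\theta)$. The bound on $m$ is mild, since the effects of adaptivity appear around $m=\log^*k$.

\begin{remark}[Priors and Error Probability]
After a random relabeling of the items, our schemes work for every fixed $\cK$, and hence for the arbitrary priors of \cite{mcmorrow}. None of our leading terms depends on $\delta$. Thus the optimal error probability tends to $0$ above the stated thresholds and to $1$ below them.
\end{remark}

\section{Main Results}
We first treat unrestricted tests and then tests of bounded size. Both cases involve the functions
\begin{align*}
f(u)&=-\log(1-e^{-u}),\\
\Phi(x)&=\int_0^xf(u)\,du=\frac{\pi^2}6-\sum_{j\ge1}\frac{e^{-jx}}{j^2}.
\end{align*}

\subsection{Results for Unrestricted Test Sizes}
\begin{definition}\label{def:R}
For $\lambda>0$, let $c_\lambda=\lambda/\Phi(\lambda)$ and
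\[
\beta_\lambda=e^{-\lambda}-c_\lambda\big(e^{-\lambda}-(1-e^{-\lambda})f(\lambda)\big).
\]
We show in Section~\ref{sec:closed} that $\beta_\lambda$ decreases continuously and strictly from $1$ to $0$. Define $R(\beta_\lambda)=c_\lambda$, with $R(\beta)=0$ for $\beta\ge1$, and
\begin{equation}\label{eq:Rm}
R_m(\alpha)=\inf_{1=x_0\ge\dots\ge x_m=\alpha}\ \sum_{\ell=1}^mx_{\ell-1}R\Big(\frac{x_\ell}{x_{\ell-1}}\Big).
\end{equation}
\end{definition}
Here $x_\ell$ represents the fraction of items still masked after stage $\ell$.

\begin{theorem}[Tests, Stages and Accuracy]\label{thm:main}
With unrestricted test sizes,
\[
T_m(\alpha)=(1+o(1))\,k\,R_m\big(\max\{\alpha,1/k\}\big).
\]
\end{theorem}

\begin{remark}[Optimal Designs]
Each stage of our optimal scheme treats items in two ways. A fraction $c_\lambda f(\lambda)$ of them appear in just one test, near its front. The others appear further back in several tests, at positions chosen so that they all have asymptotically the same masking probability $e^{-\lambda}$.
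\end{remark}

\begin{theorem}[Stages Needed for Exact Recovery]\label{thm:stages}
With unrestricted test sizes, the following hold.
\begin{enumerate}
\item[(i)] If $\log^{(m)}k\to\infty$, then
\[
T_m(0)=\Big(\frac6{\pi^2}+o(1)\Big)k\log^{(m)}k .
\]
\item[(ii)] $T_m(0)=O(k)$ if and only if $m\ge\log^*k-O(1)$.
\item[(iii)] The least $m$ with $T_m(0)\le(1+\epsilon)k$ is
\[
\log^*k+\Big(\frac14+o(1)\Big)\log^2\frac1\epsilon,
\]
where first $k\to\infty$ and then $\epsilon\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Zero-Error Recovery]\label{thm:zero}
Let $m\ge2$ and $\log^2n\le k\le n/2$. With unrestricted test sizes,
\[
T_m^{\rm zero}=\Theta\Big(k+\frac km\log\frac nk\Big),
\]
where the implied constants are absolute.
\end{theorem}

These results compare with earlier ones as follows:
\begin{itemize}
\item We have $R(0.1)\approx1.45$ and $R(0.01)\approx2.81$. The corresponding non-adaptive bounds in \cite{mcmorrow} are $4.61$ and $9.21$ tests per defective.
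\item The iterated logarithm in \cite{mcmorrow} is necessary for every fixed $m$, even when the number of tests per stage is chosen adaptively. The case $m=1$ contains the lower bound conjectured there.
\item In contrast to classical testing, no bounded number of stages is order-optimal. For $k=\Theta(n^\theta)$, reaching $O(k)$ tests takes about $\log^*k$ stages with small error, and $\Theta(\log k)$ stages with zero error.
\end{itemize}

\subsection{Results for Bounded Test Sizes}
Let $g=kG/n\in(0,\infty]$, the mean number of defectives in a test of size $G$.

\begin{definition}\label{def:profile}
A \emph{profile} is a random finite multiset $\cU$ of real numbers in $(0,g]$. It has \emph{intensity at most $c$} if every interval $J$ contains at most $c|J|$ of its points in expectation, counted with multiplicity. Its \emph{miss probability} is
\[
\bE\prod_{u\in\cU}(1-e^{-u}).
\]
Let $R^g(\beta)$ be the infimum of those $c$ for which some profile has intensity at most $c$ and miss probability at most $\beta$. Define $R_m^g$ from $R^g$ as in \eqref{eq:Rm}.
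\end{definition}
A profile lists the positions of a typical item in its tests, measured in units of $n/k$.

\begin{theorem}[Tests, Stages, Accuracy and Size]\label{thm:general}
If $g$ is bounded away from $0$, then
\[
T_m(\alpha)=(1+o(1))\,k\,R_m^g\big(\max\{\alpha,1/k\}\big).
\]
\end{theorem}

For exact recovery we can evaluate the answer explicitly, and also allow $g\to0$.

\begin{theorem}[Exact Recovery with Bounded Tests]\label{thm:bounded}
Suppose that $G\le n$ and $\log^{(m)}k\to\infty$, and let
\[
d^*=\frac{g\log^{(m)}k}{\Phi(g)}.
\]
For every fixed $\epsilon\in(0,1)$ and all large $k$,
\[
(1-\epsilon)\lceil(1-\epsilon)d^*\rceil\le\frac{T_m(0)}{n/G}\le(1+\epsilon)\lceil(1+\epsilon)d^*\rceil .
\]
\end{theorem}

\begin{remark}[The Cost of Small Tests]
For constant $g$, the size constraint multiplies the number of tests in Theorem~\ref{thm:stages}(i) by $\pi^2/(6\Phi(g))$. As $g\to0$, we have $\Phi(g)\sim g\log(1/g)$. For example, let $k=\Theta(n^\theta)$ and $G=\Theta((n/k)^\nu)$ with $\theta,\nu\in(0,1)$. Then one stage needs asymptotically
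\[
\Big\lceil\frac{\theta}{(1-\theta)(1-\nu)}\Big\rceil\frac nG
\]
tests whenever the fraction is not an integer, and two stages need $(1+o(1))n/G$ tests. In this regime the factor $\log k$ in the upper bound of \cite{mcmorrow} can therefore be removed.
\end{remark}

\section{Proofs}
We prove Theorem~\ref{thm:general} first. The other small-error results then follow by evaluating $R_m^g$, and Theorem~\ref{thm:zero} is proved last. Until then, $k$ is sufficiently large and
\begin{gather*}
p=k/n,\quad L=\log k,\quad\eta=1/L,\quad\gamma=1/(1-e^{-g}),\\
\Gamma=\min\{G,\lceil4L/p\rceil\},\quad\Delta=L^4,\quad\tau=L^{15}/p .
\end{gather*}
Note that $\max\{1,1/g\}\le\gamma\le1+1/g$. Hence \eqref{eq:regime} gives $m\eta\to0$ and
\begin{equation}\label{eq:params}
L^5\le\Gamma\le5L/p,\quad\gamma p\le2L^{-5},\quad\gamma p\Gamma\le6L .
\end{equation}
If $\Gamma<G$, then also $\gamma\le2$ and $e^{-p\Gamma}\le k^{-4}$.

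\subsection{Preliminaries}
The \emph{cost} of a positive sequence $x_0=1,x_1,\dots,x_m$ is $\sum_\ell x_{\ell-1}R^g(x_\ell/x_{\ell-1})$.

\begin{lemma}\label{lem:basic}
Let $\alpha,\beta\in(0,1]$ and $\epsilon>0$.
\begin{enumerate}
\item[(a)] We have
\[
\max\Big\{\gamma(1-\beta),\frac{\log(1/\beta)}{\Phi(g)}\Big\}\le R^g(\beta)\le\gamma\log\frac1\beta .
\]
\item[(b)] Every sequence with $x_m\le\alpha$, monotone or not, costs at least $R_m^g(\alpha)$. In particular, $R_m^g$ is non-increasing.
\item[(c)] We have $R_m^g(\alpha)\ge\gamma(1-\alpha)$ and
\[
R_m^g(\alpha^{1+\epsilon})\le(1+2\gamma\epsilon)R_m^g(\alpha).
\]
\item[(d)] Suppose a non-increasing sequence costs at most $C$, and let $A=1+C\Phi(g)$. Then the numbers $z_\ell=\log(2A/x_\ell)$ satisfy $z_\ell\le e^{z_{\ell-1}}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A profile of intensity at most $c$ has miss probability at least $1-\bE\sum_ue^{-u}\ge1-c/\gamma$. Its miss probability also equals $\bE\exp(-\sum_uf(u))$, which is at least $e^{-c\Phi(g)}$ by Jensen's inequality. A Poisson process of rate $c$ on $(0,g]$ has miss probability $e^{-c/\gamma}$. For $g=\infty$, use longer and longer finite intervals.

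(b) The function $xR^g(y/x)$ is non-decreasing in $x$ and non-increasing in $y$, and it vanishes when $y\ge x$. Replacing each $x_\ell$ by $\max\{\alpha,\min_{j\le\ell}x_j\}$ therefore does not increase the cost.

(c) The first bound follows from (a) by telescoping. Taking the union of independent profiles shows that $R^g(\beta\beta')\le R^g(\beta)+R^g(\beta')$. With (a) and $\Phi\le2$, this gives $R^g(\beta^{1+\epsilon})\le(1+2\gamma\epsilon)R^g(\beta)$. Now replace each $x_\ell$ by $x_\ell^{1+\epsilon}$.

(d) Put $y_\ell=\log(1/x_\ell)\ge0$. By (a),
\[
y_\ell\le y_{\ell-1}+C\Phi(g)e^{y_{\ell-1}}\le Ae^{y_{\ell-1}}.
\]
Hence $e^{z_{\ell-1}}=2Ae^{y_{\ell-1}}\ge y_\ell+A\ge z_\ell$.
\end{proof}

We mostly work in the \emph{i.i.d.\ model}, where each item is defective independently with probability $p$. Two observations are used repeatedly.

First, once the randomness of a scheme is fixed, a given history of outcomes occurs exactly when the items it unmasks have the statuses it reports. Given the history, the masked items are therefore still i.i.d.

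Second, items of known status can be \emph{eliminated} from a test: delete the known non-defectives, and cut the test just before its first known defective. The shorter test determines the original outcome and has the same effect on the masking of all other items. We may thus assume that each stage tests only masked items. For the same reason, a scheme can simulate dummy items whose statuses it draws itself.

\begin{lemma}\label{lem:conc}
Suppose that each test of a design has at most $\Gamma$ items and each item lies in at most $\Delta$ tests. Let $M$ be the number of masked items in the i.i.d.\ model, and let $\mu=\bE M$. With probability at least $1-k^{-3}$,
\[
|M-\mu|\le\eta\max\{\mu,\tau\}.
\]
\end{lemma}
\begin{proof}
We use the following form of an inequality of McDiarmid and Reed \cite{mcdiarmid}. Let $Z\ge0$ be a function of independent variables, and let $Z_j$ be its infimum over the $j$th variable. Suppose that $Z-Z_j\le1$ for all $j$ and $\sum_j(Z-Z_j)\le aZ$, where $a\ge1$. Then for $s>0$,
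\[
\bP(|Z-\bE Z|\ge s)\le2\exp\Big(-\frac{s^2}{2a(\bE Z+s)}\Big).
\]

The count $M$ is increasing in $\cK$, and removing one defective unmasks at most $\Delta\Gamma$ items. Removing $j$ unmasks $i$ only if $j$ is the sole defective before $i$ in some test. For each masked $i$, this holds for at most $\Delta$ items $j$. The inequality thus applies to $Z=M/(\Delta\Gamma)$ with $a=\Delta$. For $s=\eta\max\{\mu,\tau\}/(\Delta\Gamma)$, the fraction in the exponent is at least $\eta^2\tau/(4\Delta^2\Gamma)\ge L^4/20$.
\end{proof}

\subsection{A Single Stage}
The next two lemmas show that reducing $N$ masked items to $\beta N$ takes about $pNR^g(\beta)$ tests.

\begin{lemma}\label{lem:conv}
Fix a design of $T$ tests of size at most $G$ on $N\le n$ i.i.d.\ items. With probability at least $1-k^{-2}$, the number $M$ of masked items satisfies
\[
T\ge(1-2\eta)pN\,R^g\Big((1+4\eta)\frac{\max\{M,\tau\}}N\Big).
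\]
\end{lemma}
\begin{proof}
Since $\tau/N\ge1/k$, the right side is at most $\gamma LpN$ by Lemma~\ref{lem:basic}(a). We may therefore assume $T<\gamma LpN$. Then \eqref{eq:params} gives $T\le\eta N$ and $T\Gamma\le6L^2N$.

If $\Gamma<G$, cut every test after $\Gamma$ items. This changes the masked set only if some shortened test has no defective left, which has probability at most $Te^{-p\Gamma}\le2Lk^{-3}$.

Now at most $T\Gamma/\Delta\le\eta N$ items lie in more than $\Delta$ tests. Condition on their statuses and eliminate them. Let $M'$ count the masked items among the rest, and let $\mu$ be its conditional mean. Let $\cA$ be the set of remaining items that are not first in any of the resulting tests. Then $|\cA|\ge(1-2\eta)N$.

Suppose that $i\in\cA$ has positions $r_1,\dots,r_d\ge2$ in its tests. Being preceded by a defective in a given test is an increasing event, and increasing events are positively correlated by Harris's inequality \cite{harris}. Hence
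\[
\bP(i\text{ is masked})\ge\prod_{j=1}^d\big(1-e^{-p(r_j-1)}\big).
\]
Choose $i\in\cA$ and $\xi\in[0,1)$ uniformly and independently, and form the profile with points $p(r_j-1-\xi)$. Each position occurs at most $T$ times in the design, so this profile has intensity at most $T/(p|\cA|)$. Its miss probability is at most $\mu/|\cA|$. Therefore
\begin{equation}\label{eq:harris}
T\ge p|\cA|\,R^g\big(\mu/|\cA|\big).
\end{equation}
By Lemma~\ref{lem:conc}, $\mu\le\max\{M',\tau\}/(1-\eta)$ with probability at least $1-k^{-3}$. Since $M'\le M$ whenever the cut left the masked set unchanged, the claim follows.
\end{proof}

\begin{lemma}\label{lem:ach}
Let $N\ge\tau$ and $k^{-2}\le\beta\le1$. There is a design on $N$ i.i.d.\ items that satisfies the hypotheses of Lemma~\ref{lem:conc}, has at most
\[
(1+6\eta)pN\big(R^g(\beta)+\eta\gamma\big)
\]
tests, and has $\bE M\le(1+6\eta)\beta N$.
\end{lemma}
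\begin{proof}
Let $c=R^g(\beta)+\eta\gamma$, so that $\eta\le c\le3\gamma L$. Take a profile with intensity at most $c$ and miss probability at most $\beta$.

\emph{Trimming the profile.} Delete all points above $p\Gamma$. Such points exist only if $\Gamma<G$, and deleting them raises the miss probability by at most $ce^{-p\Gamma}\le\eta\beta$. The expected number of points is now at most $cp\Gamma\le18L^2$. By Markov's inequality, with probability at least $1-2\eta$ there are at most $\Delta$ points and none is below $\eta/c$. Condition on this event. The new profile has intensity at most $c'=c/(1-2\eta)$ and miss probability at most $(1+\eta)\beta/(1-2\eta)$.

\emph{A random design.} Take $T=\lceil(1+\eta)c'pN\rceil$ tests, and note that $T\ge cL^{15}\ge L^{14}$. Each item draws an independent copy of the profile and sends its points to distinct, uniformly random tests. Each test lists its items in increasing order of their points.

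Fix an item $i$, and condition on its points $u_1,\dots,u_d$ and their tests $t_1,\dots,t_d$. Another item \emph{blocks $j$} if it is defective and has a point of value at most $u_j$ in $t_j$. Each item does so with probability at most
\[
\frac{pc'u_j}T\le\frac{u_j}{(1+\eta)N}.
\]
For $i$ to be masked, every $j\le d$ must be blocked.

Condition further on $1,\dots,j-1$ being blocked, and on the identity of the lowest-numbered blocker of each. This event is an intersection of events about single items, so the items remain independent. Call these blockers \emph{special}. Given the status and profile of a special item, and which of its points went to $t_1,\dots,t_{j-1}$, it enters $t_j$ with probability at most $\Delta/(T-\Delta)$.

Every other item is conditioned only on not blocking certain indices, an event of probability at least $1-5L\Delta/N$. Since $N\ge L^{20}$ and $u_j\le5L$, such an item blocks $j$ with conditional probability at most
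\[
\frac{u_j}{(1+\eta/2)N}\le1-e^{-u_j/N}.
\]
The conditional probability that $j$ is blocked is thus at most
\[
1-e^{-u_j}+\frac{2\Delta^2}T\le(1+4L^{-6})(1-e^{-u_j}),
\]
where we used $1-e^{-u_j}\ge\eta/(2c)$. Multiply over the at most $L^4$ indices and average over the profile of $i$. This shows that $i$ is masked with probability at most $(1+4\eta)\beta$.

\emph{Enforcing the size bound.} The size $S$ of a test is binomial, with mean at most $Nc'p\Gamma/T\le\Gamma/(1+\eta)$. Split each test with $S>\Gamma$ into $\lceil S/\Gamma\rceil$ consecutive pieces of size at most $\Gamma$. This masks no new item. The number of extra pieces is at most $(S-\bE S)^2/(\Gamma-\bE S)^2$, whose mean is at most $4/(\eta^2\Gamma)\le4\eta^3$.

By Markov's inequality, splitting adds more than $\eta T$ tests with probability at most $4\eta^2$. Again by Markov's inequality, the design satisfies $\bE[M\mid\text{design}]\le(1+6\eta)\beta N$ with probability at least $\eta$. Some design therefore satisfies this bound and has at most $(1+\eta)T\le(1+6\eta)cpN$ tests.
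\end{proof}

\subsection{Proof of Theorem \ref{thm:general} (Tests, Stages, Accuracy and Size)}
If $\alpha\ge L^{16}/k$, set $\alpha^\pm=e^{\pm10m\eta}\alpha$. Otherwise set $\alpha^+=L^{17}/k$ and $\alpha^-=1/(kL)$. We show, with no assumption on $g$ beyond \eqref{eq:regime}, that
\begin{equation}\label{eq:sandwich}
(1-o(1))R_m^g(\alpha^+)\le\frac{T_m(\alpha)}k\le(1+o(1))R_m^g(\alpha^-).
\end{equation}
Since $\log\alpha^\pm=(1+o(1))\log\max\{\alpha,1/k\}$, Theorem~\ref{thm:general} then follows from Lemma~\ref{lem:basic}(b) and (c), as $\gamma$ is bounded there.

\noindent{\bf Converse.} As $T_m$ is non-increasing in $\alpha$, it suffices to treat $\alpha\ge L^{16}/k$. Run a given scheme in the i.i.d.\ model, stopping it if it sees a history that is impossible when $|\cK|=k$. Suppose that stage $\ell$ uses $t_\ell$ tests and leaves $N_\ell$ masked items. Let
\[
a=(1+\eta)\alpha n\in[\tau,n],\qquad N_\ell^+=\max\{N_\ell,a\}.
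\]
Apply Lemma~\ref{lem:conv} conditionally on the history before each stage. With probability at least $1-mk^{-2}$, every $\ell$ satisfies
\[
t_\ell\ge(1-2\eta)pN_{\ell-1}^+R^g\big((1+4\eta)N_\ell^+/N_{\ell-1}^+\big).
\]
(If $N_{\ell-1}\le a$, the right side is zero.)

Suppose that also $N_m\le a$. Then the sequence $x_\ell=(1+4\eta)^\ell N_\ell^+/n$ has $x_0=1$ and $x_m\le\alpha^+$, so Lemma~\ref{lem:basic}(b) gives
\[
\sum_\ell t_\ell\ge(1-2\eta)(1+4\eta)^{-m}kR_m^g(\alpha^+).
\]
A scheme using fewer tests than this therefore has $N_m>a$ with probability at least $1-mk^{-2}$.

Given a history with $N_m>a$, the number of masked defectives is binomial with mean above $(1+\eta)\alpha k$. By the Chernoff bound, it exceeds $\alpha k+L$ except with probability $k^{-2}$. In that case, success with $|\cK|=k$ requires $\hat\cK$ to contain at least $L$ masked items, all of them defective. Given the history, the latter event has probability at most $p^L\le k^{-2}$. Altogether,
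\[
\bP(\text{success},\ |\cK|=k)\le(m+2)k^{-2}.
\]
Conditioning on $|\cK|=k$, an event of probability $\Omega(k^{-1/2})$, recovers the uniform prior. The success probability under that prior is thus $o(1)$.

\noindent{\bf Achievability.} Choose $1=x_0\ge\dots\ge x_m=\alpha^-$ of cost at most $R_m^g(\alpha^-)+\eta\gamma$. Put
\[
b_\ell=\frac{x_\ell}{x_{\ell-1}},\qquad\bar N_\ell=\big\lfloor e^{(8\ell+1)\eta}\max\{x_\ell n,\tau\}\big\rfloor .
\]

We first pass to the i.i.d.\ model. Draw $B\sim{\rm Bin}(\bar N_0,p)$. With probability $1-o(1)$ we have $0\le B-k\le\bar N_0-n$. Add $\bar N_0-n$ dummy items, declare $B-k$ of them defective, and relabel all items at random. The resulting defective set is within total variation distance $o(1)$ of the i.i.d.\ model on $\bar N_0$ items. We analyze that model, writing $N_\ell$ for the number of its items masked after stage $\ell$.

In stage $\ell$, abort if $N_{\ell-1}>\bar N_{\ell-1}$. Otherwise take the design of Lemma~\ref{lem:ach} for $\bar N_{\ell-1}$ items and $\beta=b_\ell$. Assign the masked items uniformly random places in it, and fill the other places with fresh i.i.d.\ dummies. At the end, output the original items that were returned by some test.

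The design of stage $\ell$ masks at most $e^{(8\ell-1)\eta}\max\{x_\ell n,\tau\}$ items on average. By Lemma~\ref{lem:conc}, with probability $1-o(1)$ we have $N_\ell\le\bar N_\ell$ for all $\ell$, and the scheme does not abort. There are now two cases.
\begin{itemize}
\item If $\alpha\ge L^{16}/k$, then $p\bar N_m\le e^{-\eta}\alpha k$. By the Chernoff bound, at most $\alpha k$ defectives remain masked with probability $1-o(1)$.
\item Otherwise, note that a masked item stays masked in stage $\ell$ with conditional probability at most $(1+6\eta)b_\ell$. The probability of finishing with a masked defective is thus at most $p\bar N_0(1+6\eta)^m\alpha^-=O(1/L)$.
\end{itemize}

The number of tests is at most
\[
(1+o(1))k\sum_{\ell=1}^m\Big(x_{\ell-1}+\frac{L^{15}}k\Big)\big(R^g(b_\ell)+\eta\gamma\big).
\]
Since $R^g(b_\ell)\le2\gamma L$ and $m\eta\to0$, the sum is at most $R_m^g(\alpha^-)+o(\gamma)$. Finally, $R_m^g(\alpha^-)=\Omega(\gamma)$ by Lemma~\ref{lem:basic}(c). This proves \eqref{eq:sandwich}.

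\subsection{Proof of Theorem \ref{thm:main} (Tests, Stages and Accuracy)}\label{sec:closed}
By Theorem~\ref{thm:general}, it remains to show that $R^\infty=R$. Give a point $u$ the \emph{weight} $w=f(u)$. The miss probability is then $\bE e^{-X}$, where $X$ is the total weight of the profile. The function $f$ is its own inverse. Hence intensity $c$ for points corresponds to density $c\rho(w)$ for weights, where
\[
\rho(w)=-f'(w)=\frac1{e^w-1}.
\]

\noindent{\bf Lower bound.} Fix $\lambda>0$ and let
\[
\psi(w)=\int_0^we^{-\max\{v,\lambda\}}\,dv .
\]
Then $\psi(\infty)=(1+\lambda)e^{-\lambda}$. We have $e^{-w}\ge\psi(\infty)-\psi(w)$, with equality for $w\ge\lambda$. Moreover, $\psi$ is concave with $\psi(0)=0$, hence subadditive, and it is linear on $[0,\lambda]$. Every profile of intensity at most $c$ therefore satisfies
\begin{align}
\bE e^{-X}&\ge\psi(\infty)-\bE\sum_{u\in\cU}\psi(f(u))\nonumber\\
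&\ge\psi(\infty)-c\int_0^\infty\psi(w)\rho(w)\,dw.\label{eq:dual}
\end{align}
By Fubini's theorem, the last integral equals
\[
\int_0^\infty\psi'(v)f(v)\,dv=e^{-\lambda}\Phi(\lambda)+e^{-\lambda}-(1-e^{-\lambda})f(\lambda).
\]
So the right side of \eqref{eq:dual} is $\beta_\lambda$ when $c=c_\lambda$, and is larger when $c<c_\lambda$.

It follows that $R^\infty(\beta_\lambda)=c_\lambda$ provided that some profile attains equality in \eqref{eq:dual} with $c=c_\lambda$. Equality holds if the weights have density exactly $c_\lambda\rho$, and the profile always consists either of one weight above $\lambda$ or of weights summing to exactly $\lambda$.

\noindent{\bf Construction.} Let $\lambda_j=2^{-j}\lambda$. Define functions $\rho_j$, supported on $(0,\lambda_j]$, by $\rho_0=\rho$ on $(0,\lambda]$ and
\[
\rho_{j+1}(w)=\rho_j(w)-\rho_j(\lambda_j-w),\qquad0<w\le\lambda_{j+1}.
\]
By induction, each $\rho_j$ is non-negative and non-increasing. Define a measure on multisets of weights as follows.
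\begin{itemize}
\item For $w>\lambda$, the singleton $\{w\}$ has density $c_\lambda\rho(w)$.
\item For $j\ge0$ and $\lambda_{j+1}<w<\lambda_j$, the multiset with $2^j$ copies each of $w$ and $\lambda_j-w$ has density $c_\lambda2^{-j}\rho_j(w)$.
\end{itemize}
Level $j$ contributes $c_\lambda(\rho_j-\rho_{j+1})$ to the density of weights. These contributions telescope to $c_\lambda\rho$ on $(0,\lambda]$. Every multiset of the second kind has sum $\lambda$, so the measure has total mass
\[
c_\lambda f(\lambda)+\frac{c_\lambda}\lambda\int_0^\lambda w\rho(w)\,dw=\frac{c_\lambda\Phi(\lambda)}\lambda=1,
\]
where we integrated by parts. It is thus the law of a profile with the required properties.

Finally, $c_\lambda$ increases strictly from $0$ to $\infty$, because $f$ decreases from $\infty$ to $0$. Since $R^\infty$ is non-increasing, $\beta_\lambda$ is strictly decreasing. It is continuous, tends to $1$ as $\lambda\to0$, and satisfies $0<\beta_\lambda\le e^{-\lambda}$. This justifies Definition~\ref{def:R} and completes the proof.

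\subsection{Proof of Theorem \ref{thm:bounded} (Exact Recovery with Bounded Tests)}\label{sec:bounded}
Write $\Lambda=\log^{(m)}k$. Since $k/g=n/G$, by \eqref{eq:sandwich} it suffices to estimate $gR_m^g(\alpha^\pm)$, where $\alpha^+=L^{17}/k$ and $\alpha^-=1/(kL)$.

\noindent{\bf Upper bound.} Divide $(0,g]$ into $d$ equal intervals, and choose one independent uniform point in each. This profile has intensity $d/g$. By concavity of $1-e^{-u}$, its miss probability is at most $\exp(-\sum_jf(\bar u_j))$, where the $\bar u_j$ are the midpoints.

The function $f(u)+\log u=-\log\int_0^1e^{-su}ds$ is concave, so its value at a midpoint is at least its average over the interval. Summing over the intervals gives
\[
\sum_{j=1}^df(\bar u_j)\ge\frac{d\,\Phi(g)}g-\log\Big(\Big(\frac ed\Big)^d\frac{(2d)!}{4^dd!}\Big).
\]
By Stirling's formula, the last logarithm is at most $\log2$. Hence
\begin{equation}\label{eq:strat}
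gR^g(\beta)\le\Big\lceil\frac{g\log(2/\beta)}{\Phi(g)}\Big\rceil .
\end{equation}

For $1\le\ell\le m$, let $\Lambda_\ell=\log^{(m-\ell+1)}k$ and $x_\ell=\exp(-(1+\epsilon/2)\Lambda_\ell)$. Then $x_m\le\alpha^-$. By \eqref{eq:strat}, $gR^g(x_1)\le\lceil(1+\epsilon)d^*\rceil$. By Lemma~\ref{lem:basic}(a), stage $\ell\ge2$ costs at most $2\gamma\Lambda_\ell^{-\epsilon/2}$. As $\Lambda_\ell=e^{\Lambda_{\ell-1}}$ and $\Lambda_1\to\infty$, these later costs sum to $o(\gamma)=o(R^g(x_1))$. This proves the upper bound. It also shows that $R_m^g(\alpha^+)\le2\gamma\Lambda$.

\noindent{\bf Lower bound.} If $d^*\le1$, the claim follows from $R_m^g(\alpha^+)\ge\gamma(1-\alpha^+)$ and $\gamma\ge1/g$. So assume $d^*>1$, which gives $\gamma\Phi(g)\le2+\Lambda$.

Consider a non-increasing sequence ending at $\alpha^+$ with cost at most $3\gamma\Lambda$. Lemma~\ref{lem:basic}(d) applies with $A=O(\Lambda^2)$, and yields
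\[
\log\frac{2A}{x_1}\ge\log^{(m-1)}(L-17\log L)=(1-o(1))\Lambda .
\]
Thus $x_1\le e^{-(1-o(1))\Lambda}$. We bound the cost of the first stage alone.

Lemma~\ref{lem:basic}(a) gives $gR^g(x_1)\ge(1-o(1))d^*$. This suffices when $d^*\ge1/\epsilon$, since then $\lceil(1-\epsilon)d^*\rceil\le d^*$.

If $d^*<1/\epsilon$, then $\Phi(g)/g\to\infty$. Hence $g\to0$ and $d^*\sim\Lambda/\log(1/g)$. Let $d=\lceil(1-\epsilon)d^*\rceil$, which is bounded, and consider a profile of intensity at most $(d-\epsilon/2)/g$. By Markov's inequality, it has fewer than $d$ points with probability at least $\epsilon/(2d)$. It has a point below $\epsilon g/(4d^2)$ with probability at most $\epsilon/(4d)$. Its miss probability is therefore
\[
\Omega(g^{d-1})\ge e^{-(1-\epsilon+o(1))\Lambda}>x_1 .
\]
So $gR^g(x_1)\ge d-\epsilon/2\ge(1-\epsilon/2)d$, as required.

\subsection{Proof of Theorem \ref{thm:stages} (Stages Needed for Exact Recovery)}
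Part (i) is Theorem~\ref{thm:bounded} with $G=n$, and it implies the ``only if'' direction of (ii). For the other direction, we may assume $m\le\log^*k-1$, so that $1<\log^{(m)}k=O(1)$. With $\Lambda_\ell$ as above, the sequence $x_\ell=e^{-2\Lambda_\ell}$ costs at most $2\Lambda_1+\sum_{\ell\ge2}2/\Lambda_\ell=O(1)$. Now apply Theorem~\ref{thm:main}.

For (iii), define the \emph{waste} $W(s)=R(e^{-s})-(1-e^{-s})$, so that $0\le W(s)\le s$. A non-increasing sequence $x_\ell=e^{-y_\ell}$ has cost
\begin{equation}\label{eq:waste}
1-x_m+\sum_{\ell=1}^me^{-y_{\ell-1}}W(y_\ell-y_{\ell-1}).
\end{equation}
When $e^{-s}=\beta_\lambda$, Definition~\ref{def:R} gives
\[
W(s)=\frac{1-e^{-\lambda}}{\Phi(\lambda)}\int_0^\lambda\Big(1-\frac w{e^w-1}\Big)dw .
\]
This is bounded away from $0$ when $s$ is. As $\lambda\to0$, we have $W(s)\sim c_\lambda\lambda^2/4$ and $s\sim c_\lambda\sim1/\log(1/\lambda)$. Hence $W(s)=e^{-(2+o(1))/s}$ as $s\to0$.

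Fix $\theta\in(0,1)$. By the above, there is $V\ge2/\sqrt\theta$ such that for all $v\ge V$,
\begin{gather}
W\big((2-\theta)/v\big)\le e^{-v},\label{eq:W1}\\
W(s)\le e^{-v}\ \Longrightarrow\ s\le(2+\theta)/v.\label{eq:W2}
\end{gather}
Let $E=\log(1/\epsilon)$, where $\epsilon$ is small in terms of $\theta$ and $k$ is large in terms of $\epsilon$.

\noindent{\bf Sufficiency.} Put $v_\ell=(1+\theta)E-y_\ell$, and build the sequence in three phases.
\begin{enumerate}
\item While $v_\ell\ge V$, increase $y_\ell$ by $(2-\theta)/v_\ell$. Each step lowers $v_\ell^2$ by at least $4-3\theta$, so there are at most $(1+\theta)^2E^2/(4-3\theta)$ steps. By \eqref{eq:W1}, each adds at most $\epsilon^{1+\theta}$ to the sum in \eqref{eq:waste}.
\item Take one step to $y=4E$. This adds at most $4Ee^V\epsilon^{1+\theta}$.
\item Repeat $y\mapsto e^{y/2}$ until $y\ge L$. A step from $y$ adds at most $e^{-y/2}$, for a total of $O(\epsilon^2)$. Each step at least exponentiates $y/4$, so at most $\log^*k$ steps are needed.
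\end{enumerate}
The cost is at most $1+\epsilon/2$. By Theorem~\ref{thm:main}, $(1+\epsilon)k$ tests suffice with this many stages.

\noindent{\bf Necessity.} Suppose that $T_m(0)\le(1+\epsilon)k$, where we may assume $m\le\sqrt L$. By Theorem~\ref{thm:main}, some non-increasing sequence ending at $1/k$ costs at most $1+2\epsilon$. Each term of the sum in \eqref{eq:waste} is then at most $3\epsilon$.

Now put $v_\ell=\log(1/(3\epsilon))-y_\ell$. While $v_{\ell-1}\ge V$, \eqref{eq:W2} bounds the next step by $(2+\theta)/v_{\ell-1}$. Hence $v_\ell>0$ and $v_{\ell-1}^2-v_\ell^2\le4+2\theta$. The first index $j$ with $v_j<V$ therefore satisfies
\[
j\ge\frac{v_0^2-V^2}{4+2\theta}\qquad\text{and}\qquad y_j\le E .
\]
Since $y_m=L$, Lemma~\ref{lem:basic}(d) with $C=2$ gives $m-j\ge\log^*k-\log^*E-O(1)$. As $\theta$ is arbitrary, the two bounds prove (iii).

\subsection{Proof of Theorem \ref{thm:zero} (Zero-Error Recovery)}
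\noindent{\bf Upper bound.} Since $k$ sequential tests suffice, assume $m\le k$. Let
\[
s=\Big\lceil\frac{2k}{m-1}\Big\rceil,\qquad d=\Big\lceil\frac{2\log_2(n/k)}{m-1}\Big\rceil .
\]
We claim that any $N$ items admit $d$ partitions, each into $12s$ parts, with the following property. However $s$ parts are selected from each partition, at most $h=\max\{2^{-d}N,12sd+1\}$ items lie in a selected part of every partition.

To see this, assign items to parts independently and uniformly. For a fixed selection, the count is binomial with mean $12^{-d}N\le h/6$. By the Chernoff bound, it exceeds $h$ with probability at most $2^{-h}$. There are at most $2^{12sd}$ selections, so a union bound proves the claim.

In each of the first $m-1$ stages, take such partitions of the current candidates and test every part, in any order. Remove from the candidates the defectives found and all items in tests with outcome $0$. If a stage finds at most $s$ distinct defectives, then each partition has at most $s$ parts with a non-zero outcome. The number of candidates then drops from $N$ to at most $h$.

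At most $k/s\le(m-1)/2$ stages find more than $s$ defectives. So at most $\max\{k,12sd+1\}$ candidates reach the last stage, which tests them individually. The total number of tests is $O(msd+k)=O(kd)$, as claimed.

\noindent{\bf Lower bound.} An adversary can answer $k-1$ tests by declaring the first item of unknown status in each to be defective, after eliminating the known items. This leaves $\cK$ undetermined, so $T_m^{\rm zero}\ge k$. With $H=\log(n/k)$, we may therefore assume $m\le H/100$.

Suppose that a scheme uses $T\le kH/(100m)$ tests. Let $s=k/(2m)$. Then $7T/s\le0.14H$, and $s\ge50H$ because $k\ge H^2$.

Consider a stage with $t$ tests on $N\ge\max\{2T,k\}$ masked items. Form a set $S$ by including each of these items independently with probability $s/(2N)$. At least $N/2$ items are first in no test. The derivation of \eqref{eq:harris} holds for any design and any defect probability. Applying it with $g=\infty$, together with Lemma~\ref{lem:basic}(a), shows that $S$ masks at least $\frac N2e^{-7t/s}$ items on average. On the other hand, the Chernoff bound gives
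\[
\bP(|S|>s)\le e^{-s/6}\le\tfrac14e^{-7t/s}.
\]
Some $S$ with $|S|\le s$ therefore masks at least $\frac N4e^{-7t/s}$ items. The adversary answers the stage according to this $S$. Doing so reveals at most $s$ defectives and leaves the statuses of all masked items free.

By induction, the number of masked items never falls below
\[
n4^{-m}e^{-7T/s}\ge ke^{0.8H}>\max\{2T,k\}.
\]
After $m$ stages, at most $k/2$ defectives have been revealed and more than $k$ items are masked. Several sets of size $k$ are thus consistent with the outcomes, and the scheme fails on one of them.

\section{Conclusion}
We have determined the leading term of the number of cascaded tests needed for small-error recovery, as a function of the number of stages, the missed fraction and the test size. We have also determined the order of the zero-error trade-off between tests and stages. Our results do not give a closed form for $R^g$ when $g$ is finite, and they do not cover linear $k$ or constant $G$. For zero-error recovery, it would be interesting to find the leading constant and to treat $k<\log^2n$.

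\end{document}
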